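# Fourier–Motzkin Elimination under a Constant Rank Condition and the Maximum Principle for Nonregular Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study parametric $C^1$ equality and inequality constraints that satisfy, in the decision variable alone, the relaxed constant positive linear dependence condition. This condition follows from the constant rank condition and also from the Mangasarian–Fromovitz condition. We prove a local nonlinear Fourier–Motzkin theorem: the system is solvable exactly when the parameter satisfies finitely many explicitly constructed $C^1$ inequalities, and Hoffman's error bound then holds. The rank condition is necessary for this bound, and for integrable multipliers in continuous-time programming, if these are required for all small right-hand sides. In optimal control, elimination produces pure state constraints. This gives a maximum principle with no assumption on the state derivatives of the mixed constraints. The mixed multipliers are bounded and do not enter the nontriviality condition. The Weierstrass condition holds on the connected component of the optimal control, provided the rank condition holds on that component.

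**Keywords** Constant rank condition · Fourier–Motzkin elimination · Continuous-time programming · Mixed constraints · Maximum principle

**Mathematics Subject Classification (2020)** 49K15 · 90C30 · 90C31 · 90C46

## 1 Introduction

In the bottleneck problems of Bellman [7], activities are limited by stocks that the activities themselves change. When a stock runs out, the control gradients of the constraints become positively dependent. For linear constraints this situation is well understood. Fourier–Motzkin elimination lists the conditions on the stocks under which some activity is possible, and Hoffman's bound [14] applies whenever they hold.

For nonlinear continuous-time programs, do Monte and de Oliveira [21] obtained Karush–Kuhn–Tucker (KKT) conditions under a constant rank assumption on a reformulation with squared slack variables. They expected a condition on the equality and active inequality gradients to suffice [21, Remark 5]. They also observed that constant rank had not been used in optimal control.

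A weak maximum principle under a constant rank condition was later proved by Andreani et al. [3]. Other qualifications are found in Clarke and de Pinho [10], Li and Ye [17] and, in sequential form, in [22, 23]. The maximum principles among these results have absolutely continuous costates, so their hypotheses exclude constraints that effectively restrict the state. Boccia et al. [8] allow state constraints that are listed separately from regular mixed ones.

Arbitrary mixed inequalities, together with equalities of full rank, are covered by the theory of Dubovitskii and Milyutin; see Dmitruk [11] and Dmitruk and Osmolovskii [12]. The local principle of that theory has integrable and measure multipliers, and both count towards nontriviality. It is therefore trivially satisfied when an equation is implicit in the inequalities. The global principle is considerably more involved. See also [4, 5] for recent work on nonregular constraints.

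This paper determines what constant rank *in the control alone* implies. We use the relaxed constant positive linear dependence condition (RCPLD) of Andreani et al. [1], which extends the conditions of Janin [16] and of Qi and Wei [24]. There are three main results.

1. Under RCPLD, the decision variable can be eliminated locally. Each minimal positive dependence of the gradients gives one smooth *hidden constraint* on the parameter, and each surplus equation gives a hidden equation. These are the only obstructions to solvability, and Hoffman's bound holds where they are satisfied (Theorem 1).
2. RCPLD along a solution gives bounded KKT multipliers in continuous-time programming (Theorem 2). No weaker condition gives even integrable multipliers for all nearby parameters and right-hand sides (Theorem 3).
3. Under RCPLD along an optimal process, the maximum principle holds with bounded mixed multipliers and with measures on the hidden state constraints (Theorem 4). Only these measures and the endpoint multipliers enter the nontriviality condition. The Weierstrass condition holds on every connected set of admissible RCPLD controls containing the optimal one, even if none of them is regular. It can fail on other components.

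Error bounds and Lipschitz properties of parametric systems under constant rank go back to Janin [16], Lu [18] and Minchenko and Stakhovski [20]. Bednarczuk et al. [6] and Mehlitz and Minchenko [19] use relaxed rank conditions together with inner semicontinuity or convexity. Theorem 1 needs neither, and it also identifies the domain. We are not aware of an earlier description of that domain, or of the necessity in Theorem 3. Lemma 2 is a parametric form of an argument of Andreani et al. [2]. The proof of Theorem 4 combines Theorem 1 with distributed needle variations [15] and a fixed point argument in the manner of Halkin [13].

Our constraints depend on time through a bounded measurable parameter, and RCPLD is imposed on the essential range of the solution. This takes the place of the determinant bounds in [21]. Second order conditions are not treated.

Sections 2 and 3 contain definitions and lemmas. Elimination is proved in Section 4. Sections 5 and 6 deal with continuous-time programming and optimal control.

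## 2 Preliminaries

We write a prime for the transpose and $s^-=\max\{-s,0\}$, componentwise. Let $c=(h,g):\mathbb R^d\times\mathbb R^k\to\mathbb R^{m_h}\times\mathbb R^{m_g}$ be of class $C^r$, $r\ge1$. Put

$$U(y)=\{u: h(y,u)=0,\ g(y,u)\ge0\},\qquad \operatorname{res}(y,u)=\sum_i|h_i(y,u)|+\sum_j g_j(y,u)^-.$$

A pair $(y,u)$ is *feasible* if $u\in U(y)$. A vector $\mu=(\mu^h,\mu^g)$ is *complementary* at such a pair if $\mu^g\ge0$ and $\mu^g_jg_j(y,u)=0$ for all $j$.

**Definition 1** A set $C$ of inequality indices is *dependent* at $(y,u)$ if, for some $\lambda\neq0$,
$$\sum_{j\in C}\lambda_j\nabla_ug_j(y,u)\in\operatorname{span}\{\nabla_uh_i(y,u)\}_i .$$
It is *positively dependent* if one can take $\lambda\ge0$. A *circuit* at a feasible pair is a minimal positively dependent set of active indices.

**Definition 2** RCPLD holds at a feasible pair $(\bar y,\bar u)$ if, on some neighborhood of this pair, $\nabla_uh$ has constant rank and every circuit at $(\bar y,\bar u)$ remains dependent.

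**Remark 1** RCPLD holds in each of the following cases.

- The equations, together with any subset of the active inequalities, have $u$-gradients of locally constant rank.
- The Mangasarian–Fromovitz condition holds in $u$, that is, $\nabla_uh$ has full row rank and there are no circuits.
- $c(y,u)=Bu+c_0(y)$ with a constant matrix $B$.

Adding constraints that do not involve $u$ preserves RCPLD. The condition of [21, Definition 2] allows no circuits, as one sees by comparing the ranks at zero and at nonzero slacks.

We use three standard theorems.

- A set in the product of the Lebesgue and Borel $\sigma$-algebras of $[0,T]\times\mathbb R^k$ has a Lebesgue measurable projection on $[0,T]$, and a measurable selection over it [9].
- A continuous map of a nonempty closed convex subset of a Banach space into a compact part of that set has a fixed point (Schauder).
- If $F(\mu,w)$ is affine and continuous in each variable, $\mu$ ranges over a compact convex set and $w$ over a convex set, then $\min_\mu\sup_wF=\sup_w\min_\mu F$ [26].

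## 3 Technical Lemmas

The first lemma is the classical functional dependence lemma; compare [21, Lemma 4].

**Lemma 1** *Let $\Phi(y,v)\in\mathbb R^s$ and $\Theta(y,v)\in\mathbb R$ be $C^r$ near $(\bar y,0)$ and vanish there. Suppose that $\nabla_v\Phi(\bar y,0)$ has rank $s$, and that $\nabla_v\Theta$ is a combination of the rows of $\nabla_v\Phi$ at all nearby points. Then locally $\Theta(y,v)=F(y,\Phi(y,v))$ with $F$ of class $C^r$.*

*Proof* Complete $(y,\Phi)$ to a coordinate system by linear functions of $v$. The derivatives of $\Theta$ in the added coordinates vanish. □

In the next two lemmas, $G(y,v)\ge0$ is a $C^r$ system without equations, $G(\bar y,0)=0$, and RCPLD holds at $(\bar y,0)$. Circuits are taken at that pair.

**Lemma 2** *For each circuit $C$ there is a $C^r$ function $\psi_C$, with $\psi_C(\bar y)=0$, such that the following hold for $(y,v)$ near $(\bar y,0)$.*

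*(a) If $G_j(y,v)\ge0$ for all $j\in C$, then $\psi_C(y)\ge0$. If moreover $\psi_C(y)=0$, then these $G_j$ vanish at $(y,v)$, and there are $\lambda_j>0$ with*
$$\sum_{j\in C}\lambda_j\nabla G_j(y,v)=(\nabla\psi_C(y),0).$$

*(b) If $G_j(y,v)<0$ for all $j\in C$, then $\psi_C(y)<0$.*

*Proof* By minimality, $\sum_{j\in C}\bar\lambda_j\nabla_vG_j(\bar y,0)=0$ with all $\bar\lambda_j>0$. Every proper subfamily is linearly independent. Otherwise, adding a suitable multiple of its relation to $\bar\lambda$ would give a nonzero nonnegative relation with smaller support.

Fix $j_0\in C$ and let $C_0=C\setminus\{j_0\}$. Since $C$ remains dependent, Lemma 1 gives
$$G_{j_0}(y,v)=F(y,G_{C_0}(y,v)). \tag{1}$$
Differentiation in $v$ shows that $\partial F/\partial s_j(\bar y,0)=-\bar\lambda_j/\bar\lambda_{j_0}<0$ for $j\in C_0$. Hence $F(y,s)$ is strictly decreasing in each $s_j$ on a box about $(\bar y,0)$.

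Put $\psi_C(y)=F(y,0)$. If $G_{C_0}\ge0$, then $\psi_C(y)\ge G_{j_0}$, with equality only if $G_{C_0}=0$. If $G_{C_0}\le0$, then $\psi_C(y)\le G_{j_0}$. This proves the sign statements. The gradient formula is the derivative of (1), with $\lambda_{j_0}=1$ and $\lambda_j=-\partial F/\partial s_j(y,0)$. □

**Lemma 3** *There are $\kappa>0$ and a neighborhood $O$ of $(\bar y,0)$ such that, on the set*
$$\{(y,v)\in O:\psi_C(y)\ge0\text{ for every circuit }C\},$$
*there is a continuous map $\pi$ with $G(y,\pi(y,v))\ge0$ and $|\pi(y,v)-v|\le\kappa|G(y,v)^-|$.*

*Proof* An index set containing no circuit is positively independent at $(\bar y,0)$. Hence there are $0<\sigma<L$ and a product of balls $O_0$ about $(\bar y,0)$ on which Lemma 2 applies, $\|\nabla_vG\|\le L$, and
$$|\nabla_vG'\mu|\ge\sigma|\mu|\quad\text{if }\mu\ge0\text{ and the support of }\mu\text{ contains no circuit}. \tag{2}$$
Shrink $O_0$ so that the oscillation $\delta$ of $\nabla_vG$ on it satisfies
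$$\vartheta:=(1-\sigma^2/L^2)^{1/2}+\delta/L<1.$$

Let $(y,v)\in O_0$ with all $\psi_C(y)\ge0$. Put $A=\nabla_vG(y,v)$, $s=A'G^-$ and $v^+=v+s/L^2$. By Lemma 2(b), the support of $G^-$ contains no circuit. So (2) gives $\sigma|G^-|\le|s|\le L|G^-|$. The function $\frac12|z^-|^2$ has the $1$-Lipschitz gradient $-z^-$, and therefore
$$|(G+As/L^2)^-|^2\le|G^-|^2-2|s|^2/L^2+|As|^2/L^4\le(1-\sigma^2/L^2)|G^-|^2 .$$
If $(y,v^+)\in O_0$, the linearization error is at most $\delta|s|/L^2$. Thus
$$|G(y,v^+)^-|\le\vartheta|G(y,v)^-|,\qquad |v^+-v|\le|G(y,v)^-|/L .$$

Let $\kappa=1/(L(1-\vartheta))$. Choose $O$ so small that $\{y\}\times\{w:|w-v|\le\kappa|G(y,v)^-|\}\subset O_0$ for all $(y,v)\in O$. The iterates of $v\mapsto v^+$ then stay in $O_0$. They are continuous in $(y,v)$ and converge uniformly. Their limit is the required map. □

**Lemma 4** *Let $u_0$ be a local maximizer of a $C^1$ function $\phi$ on $U(y)$. Suppose that $\operatorname{dist}(u,U(y))\le\kappa\operatorname{res}(y,u)$ for $u$ near $u_0$. Then there is a complementary $\mu$ with*
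$$\nabla\phi(u_0)+\nabla_uc(y,u_0)'\mu=0,\qquad|\mu|_\infty\le\kappa|\nabla\phi(u_0)|.$$

*Proof* Compare $u_0$ with a point of $U(y)$ nearest to $u_0+\varepsilon\eta$, and let $\varepsilon\downarrow0$. This gives
$$\nabla\phi'\eta\le\kappa|\nabla\phi|\Big(\sum_i|\nabla_uh_i'\eta|+\sum_{j\text{ active}}(\nabla_ug_j'\eta)^-\Big)\quad\text{for all }\eta.$$
The right side is the support function of the compact convex set of all vectors $-\nabla_uc'\mu$ with $\mu$ complementary and $|\mu|_\infty\le\kappa|\nabla\phi|$. So $\nabla\phi$ belongs to that set. □

## 4 Elimination of the Decision Variable

**Theorem 1** *Let RCPLD hold at a feasible pair $(\bar y,\bar u)$, and let $\rho=\operatorname{rank}\nabla_uh(\bar y,\bar u)$. There are a closed ball $Y$ about $\bar y$, open balls $W\subset\widetilde W$ about $\bar u$, a constant $\kappa$, and $C^r$ functions $\psi_l$ on a neighborhood of $Y$ with the properties below. There is one function for each circuit, and one pair of opposite functions for each of the $m_h-\rho$ surplus equations. Write*
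$$D=\{y\in Y:\psi_l(y)\ge0\text{ for all }l\}.$$

*(i) If $y\in Y$ and $U(y)\cap\widetilde W\neq\emptyset$, then $y\in D$.*

*(ii) There is a continuous map $\Pi:D\times W\to\widetilde W$ such that*
$$\Pi(y,u)\in U(y),\qquad|\Pi(y,u)-u|\le\kappa\operatorname{res}(y,u).$$

*(iii) If $(y,u)\in Y\times\widetilde W$ is feasible and $\psi_l(y)=0$, there is a complementary $\lambda\ne0$ with*
$$\nabla_uc(y,u)'\lambda=0,\qquad\nabla_yc(y,u)'\lambda=\nabla\psi_l(y).$$

*Proof* STEP 1: (Equations) Let $h_B$ consist of $\rho$ components of $h$ with independent $u$-gradients. Take local coordinates $(y,w,v)$, where $w=h_B(y,u)$ and $v$ is a suitable linear function of $u-\bar u$. Write the inverse change as $u=\varphi(y,w,v)$. By Lemma 1, each remaining equation has the form $h_i=\chi_i(y,h_B)$.

STEP 2: (Inequalities) Work in a neighborhood where the inactive constraints stay positive. For active $j$, put $G_j(y,v)=g_j(y,\varphi(y,0,v))$. The columns of $\nabla_v\varphi$ form a basis of $\ker\nabla_uh$. Thus a combination of the $\nabla_vG_j$ vanishes exactly when the same combination of the $\nabla_ug_j$ lies in the span of the $\nabla_uh_i$. So $G$ has the same circuits as the original system and satisfies RCPLD.

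Let the $\psi_l$ be the functions $\psi_C$ of Lemma 2 and the functions $\pm\chi_i(\cdot,0)$. Take $Y$ and $\widetilde W$ so small that all these constructions apply. A feasible pair has $w=0$, $\chi_i(y,0)=0$ and $G(y,v)\ge0$. Hence (i) follows from Lemma 2(a).

STEP 3: (Solving the system) For $y\in D$ and $u=\varphi(y,w,v)$, define
$$\Pi(y,u)=\varphi(y,0,\pi(y,v)),$$
with $\pi$ from Lemma 3. This point belongs to $U(y)$. Both $|w|$ and $|G(y,v)^-|$ are bounded by a constant times $\operatorname{res}(y,u)$, which gives the estimate in (ii). After shrinking $Y$ and choosing $W$ small, $\Pi$ is defined on $D\times W$ and takes values in $\widetilde W$.

STEP 4: (Gradients) For $\pm\chi_i(\cdot,0)$, differentiate $h_i=\chi_i(y,h_B)$. For $\psi_C$, take the numbers $\lambda_j$ from Lemma 2(a) at the given pair. In the new coordinates, $\sum_{j\in C}\lambda_jg_j-\psi_C$ has zero derivatives in $y$ and $v$ there. Its gradient is therefore a combination of the rows of $\nabla h_B$. This proves (iii). □

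We call the objects in Theorem 1 a *chart*, and say that it *covers* the pairs in $(\operatorname{int}Y)\times W$. The inequalities $\psi_l\ge0$ are its *hidden constraints*.

**Example 1** Consider two capacity limits and a production quota,
$$g_1=y_1-u_1,\qquad g_2=y_2-u_2,\qquad g_3=u_1u_2-1,$$
at $\bar y=\bar u=(1,1)$. The constant rank condition holds and the Mangasarian–Fromovitz condition fails. The only circuit is $\{1,2,3\}$. Identity (1) reads $g_3=(y_1-g_1)(y_2-g_2)-1$, so the hidden constraint is $y_1y_2-1\ge0$.

Although they are computed at one point, the hidden constraints govern a whole connected component.

**Corollary 1** *Let $\Sigma\subset U(y)$ be connected, with RCPLD holding at $(y,u)$ for every $u\in\Sigma$. Let $y_i\to y$. If $\operatorname{dist}(u,U(y_i))\to0$ for one $u\in\Sigma$, then this holds for every $u\in\Sigma$.*

*Proof* For a feasible pair $(y,u)$ covered by a chart, Theorem 1(i) and (ii) give
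$$\operatorname{dist}(u,U(y_i))\to0\iff y_i\in D\text{ for all large }i. \tag{3}$$
The right side does not involve $u$. So the property is locally constant on $\Sigma$. □

**Corollary 2** *Suppose that the sets $U(y)$ are uniformly bounded for $y$ near $\bar y$, that $U(\bar y)$ is nonempty and connected, and that RCPLD holds at $(\bar y,u)$ for all $u\in U(\bar y)$. Then, near $\bar y$, the domain of $U$ is given by the hidden constraints computed at any one of these pairs. On this domain, $U$ is Lipschitz in the Hausdorff distance.*

*Proof* Cover $\{\bar y\}\times U(\bar y)$ by finitely many charts, including the chosen one. By Corollary 1 and (3), their sets $D$ coincide near $\bar y$. For $y$ near $\bar y$, compactness shows that $U(y)$ lies in the union of their balls $W$. Hence the domain of $U$ is locally $D$. For $y,\tilde y\in D$ near $\bar y$ and $u\in U(y)$, Theorem 1(ii) gives
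$$\operatorname{dist}(u,U(\tilde y))\le\kappa\operatorname{res}(\tilde y,u)\le\mathrm{const}\,|\tilde y-y|. \qquad\square$$

Under these hypotheses, a control system $\dot x=f(x,u)$, $u\in U(x)$, with $f\in C^1$, is thus locally a Lipschitz differential inclusion subject to smooth pure state constraints.

## 5 Optimality Conditions for Continuous-Time Programming

Given $a\in L^\infty([0,T];\mathbb R^d)$, consider

$$\text{maximize }\int_0^T\phi(z(t),t)\,dt\quad\text{subject to }z(t)\in U(a(t))\text{ a.e.},\quad z\in L^\infty. \tag{CTP}$$

Local optimality refers to the $L^\infty$ norm. At a solution $\bar z$ we assume:

**(H1)** $\phi$ is measurable in $t$, $C^1$ in $z$ and bounded on bounded sets, and $\nabla\phi(\bar z(\cdot),\cdot)$ is essentially bounded.

A *KKT multiplier* is a measurable $\mu$ that is complementary at $(a(t),\bar z(t))$ and satisfies
$$\nabla\phi(\bar z(t),t)+\nabla_uc(a(t),\bar z(t))'\mu(t)=0\quad\text{a.e.}$$

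**Theorem 2** *Let $\bar z$ be a local optimal solution of (CTP) satisfying (H1). If RCPLD holds at every point of the essential range of $(a,\bar z)$, there is an essentially bounded KKT multiplier.*

*Proof* Let $\varepsilon$ be a radius of optimality. For almost every $t$, $\bar z(t)$ maximizes $\phi(\cdot,t)$ among the points of $U(a(t))$ within distance $\varepsilon$. Otherwise a measurable selection of better points would improve $\bar z$.

Finitely many charts cover the essential range, which is compact. Theorem 1 therefore gives the error bound of Lemma 4 near $\bar z(t)$, with one constant $\kappa$ for almost all $t$. Apply that lemma and choose the multiplier measurably. □

For the converse, let $U(y,b)=\{u:h(y,u)=b^h,\ g(y,u)\ge b^g\}$, with corresponding residual $\operatorname{res}(y,b,u)$.

**Theorem 3** *At a feasible pair $(\bar y,\bar u)$, the following are equivalent.*

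*(a) RCPLD holds.*

*(b) There are $\kappa$ and a neighborhood $W$ of $\bar u$ such that, for all $(y,b)$ near $(\bar y,0)$ with $U(y,b)\cap W\ne\emptyset$,*
$$\operatorname{dist}(u,U(y,b))\le\kappa\operatorname{res}(y,b,u)\quad\text{for all }u\in W.$$

*(c) There is $\delta>0$ with the following property. Let $(a,b,\bar z)(\cdot)$ be measurable with values within $\delta$ of $(\bar y,0,\bar u)$, and let $\phi$ satisfy (H1). If $\bar z$ is a local optimal solution of (CTP) with the constraint $z(t)\in U(a(t),b(t))$, then it has an integrable KKT multiplier.*

*Proof* STEP 1: (Sufficiency) Subtracting $b$ does not change the $u$-gradients. So (a) implies (b), by Theorem 1 with parameter $(y,b)$. The proof of Theorem 2 shows that (b) implies (c).

STEP 2: (Large multipliers) Suppose that (a) fails. We find $(y_i,u_i)\to(\bar y,\bar u)$, a set $C$ of active indices, and vectors $\mu_i$ with $\mu_i^g\ge0$ supported in $C$, having two properties. First, $\nabla_uc(y_i,u_i)'\mu_i$ is a unit vector. Second, every representation of this vector whose inequality part is supported in $C$ has norm at least $N_i$, where $N_i\to\infty$.

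If the rank of $\nabla_uh$ is larger along some sequence, its least positive singular value $\sigma_i$ tends to zero along that sequence. Take $C=\emptyset$, and let $\mu_i^h$ be a corresponding unit left singular vector divided by $\sigma_i$.

Otherwise some circuit $C$, with relation $\nabla_uc(\bar y,\bar u)'\lambda=0$, fails to be dependent along a sequence. Then $v_i=\nabla_uc(y_i,u_i)'\lambda$ is nonzero and tends to zero. Take $\mu_i=\lambda/|v_i|$. By independence, every representation supported in $C$ has inequality part $\lambda^g/|v_i|$.

STEP 3: (A solution without integrable multipliers) Given $\delta$, pass to a subsequence for which $N_i\ge2^i$, and for which $(y_i,u_i)$ and the values $h(y_i,u_i)$, $g_C(y_i,u_i)$, $g(y_i,u_i)^-$ are sufficiently close to their limits. Partition $[0,T)$ into intervals $I_i$ of length $2^{-i}T$.

On $I_i$, put $a=y_i$ and $\bar z=u_i$. Choose $b$ small, so that the equations hold at $u_i$, the inequalities in $C$ are active there, and the others are strict. Put
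$$\phi(u,t)=-\arctan\big(\mu_i'(c(y_i,u)-c(y_i,u_i))\big).$$
Then (H1) holds. Also $\phi\le0$ at feasible points and $\phi(\bar z(t),t)=0$, so $\bar z$ is globally optimal. Every KKT multiplier has norm at least $2^i$ almost everywhere on $I_i$. Hence (c) fails. □

**Remark 2** The finite-dimensional analogue of (c) does not imply RCPLD. On every level set of $h(u)=(u_1,u_1u_2)$, all local maximizers of $C^1$ functions have multipliers, although the rank is not constant near the origin.

## 6 Optimality Conditions for Control Problems with Mixed Constraints

The parameter is now $y=(a,x)$. Given a bounded measurable $a(\cdot)$, consider

$$\begin{aligned}\text{maximize }\ &\ell_0(x(0),x(T))\\ \text{subject to }\ &\dot x=f(a(t),x,u),\quad u(t)\in U(a(t),x(t))\ \text{ a.e.},\\ &\ell_i(x(0),x(T))\ge0\ \ (1\le i\le q_1),\quad \ell_i(x(0),x(T))=0\ \ (q_1<i\le q).\end{aligned}\tag{OCP}$$

The functions $f,h,g$ and $\ell=(\ell_0,\dots,\ell_q)$ are $C^1$, the state takes values in $\mathbb R^n$, and $u\in L^\infty$. An admissible process $(\bar x,\bar u)$ is *locally optimal* if it is optimal among those with $\|x-\bar x\|_\infty+\|u-\bar u\|_1$ small. Write $\bar y(t)=(a(t),\bar x(t))$.

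**(H2)** $N$ is a $C^2$ submanifold of $\mathbb R^n$ containing $\bar x([0,T])$. For almost every $t$, the vector $f(a(t),x,u)$ is tangent to $N$ whenever $x\in N$ and $u\in U(a(t),x)$.

One may always take $N=\mathbb R^n$. Other choices serve to remove hidden equations (Remark 3). Let $\operatorname{Pr}$ be the nearest point projection onto $N$, which is $C^1$ near the trajectory. From now on, $x$ is replaced by $\operatorname{Pr}(x)$ in all the data. State gradients are then tangential, and rank conditions concern only points of $N$.

Let $\Gamma$ be the essential range of $t\mapsto(t,a(t),\bar u(t))$. For $\gamma=(t,a,u)\in\Gamma$, write $t_\gamma=t$ and $y_\gamma=(a,\bar x(t))$. The pair $(y_\gamma,u)$ is feasible.

**(H3)** RCPLD holds at $(y_\gamma,u)$ for every $\gamma=(t,a,u)\in\Gamma$.

Write $\Gamma$ as a finite union of compact sets $\Gamma_s$, each with its pairs $(y_\gamma,u)$ covered by one chart $s$. List the hidden constraints $\psi_l$ of all these charts, and let $\Gamma_l$ be the set belonging to the chart of $\psi_l$.

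A point $\gamma\in\Gamma_l$ is a *contact point* of $\psi_l$ if there are $(t_i,a_i,u_i)\to\gamma$ in $\Gamma_l$ and $x_i\to\bar x(t_\gamma)$ with $\psi_l(a_i,x_i)<0$. The contact points form a compact set $\Gamma_l^0$, on which $\psi_l(y_\gamma)=0$. A hidden constraint that does not depend on $x$ has no contact points.

**Definition 3** A control $u\in U(\bar y(t))$ is *available* at time $t$ if RCPLD holds at $(\bar y(t),u)$ and, for every sequence $x_i\to\bar x(t)$,
$$\operatorname{dist}(\bar u(t),U(a(t),x_i))\to0\ \Longrightarrow\ \operatorname{dist}(u,U(a(t),x_i))\to0 .$$

Put $H=p'f+\mu'c$. Derivatives without arguments are evaluated along the reference process.

**Theorem 4** *Let $(\bar x,\bar u)$ be locally optimal for (OCP), and assume (H2) and (H3). Then there are $\lambda\in\mathbb R^{1+q}$, nonnegative measures $\nu_l$ on $\Gamma_l^0$, a function $\mu\in L^\infty$, and a right-continuous function $p$ of bounded variation with initial value $p(0-)$, such that:*

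*(i) $\lambda_i\ge0$ for $0\le i\le q_1$, the multipliers of inactive endpoint inequalities vanish, and*
$$\sum_i|\lambda_i|+\sum_l\nu_l(\Gamma_l^0)=1;$$

*(ii) $\mu(t)$ is complementary and $\nabla_uH=0$ almost everywhere;*

*(iii) $-dp=\nabla_xH\,dt+d\omega$ on $[0,T]$, where*
$$\omega(E)=\sum_l\int_{\{t_\gamma\in E\}}\nabla_x\psi_l(y_\gamma)\,d\nu_l(\gamma);$$

*(iv) $p(T)=\nabla_{x_T}(\lambda'\ell)$, and $p(0-)+\nabla_{x_0}(\lambda'\ell)$ is normal to $N$ at $\bar x(0)$;*

*(v) for almost every $t$ and every control $u$ available at $t$,*
$$p(t)'f(\bar y(t),u)\le p(t)'f(\bar y(t),\bar u(t)).$$

*In particular, (v) holds on the connected component of $\bar u(t)$ in $U(\bar y(t))$ if RCPLD holds on that component. It also holds at every admissible control satisfying the Mangasarian–Fromovitz condition.*

*Proof* The last two assertions follow from (v), by Corollary 1 and Theorem 1(ii).

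Drop the inactive endpoint inequalities and subtract a constant from $\ell_0$, so that $\ell$ vanishes at the reference endpoints. Choose a measurable $s(t)$ with $(t,a(t),\bar u(t))\in\Gamma_{s(t)}$ almost everywhere. Let $\kappa$ be the largest constant of these finitely many charts. Let $M>0$ bound, along the reference process,
$$\|\nabla_xf\|,\quad\|\nabla_uf\|,\quad\sum_i|\nabla_xc_i|,\quad|\nabla_{x_0}\ell_i|+|\nabla_{x_T}\ell_i|,$$
and also $|\nabla_x\psi_l(y_\gamma)|$ on $\Gamma_l$. Set
$$M_1=M+\kappa M^2,\qquad R=2\kappa M+2,\qquad K=1+MR\exp(2M_1T).$$

STEP 1: (Switching laws) Countably many charts $\beta$ cover all feasible pairs at which RCPLD holds. Let $T_{\beta,i}$ be the set of times $t$ such that
$$|x-\bar x(t)|\le1/i\ \text{ and }\ (a(t),x)\in D_{s(t)}\quad\Longrightarrow\quad(a(t),x)\in D_\beta .$$
It is measurable by the projection theorem. By (3), if $u$ is available at $t$ and $\beta$ covers $(\bar y(t),u)$, then $t\in T_{\beta,i}$ for some $i$.

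A *switching law* consists of a measurable set $E\subset T_{\beta,i}$ and a feedback
$$\pi(t,x)=\Pi_\beta((a(t),x),\hat u),$$
where $\hat u\in W_\beta$ has rational coordinates. Since $D_\beta$ is compact, $\pi(t,x)\to\pi(t,\bar x(t))$ as $x\to\bar x(t)$ within its domain, uniformly in $t\in E$.

Fix finitely many switching laws $(E_j,\pi_j)$. Put
$$\Delta_j(t)=f(\bar y(t),\pi_j(t,\bar x(t)))-f(\bar y(t),\bar u(t))\quad\text{on }E_j,$$
and $\Delta_j=0$ elsewhere.

STEP 2: (The linearized inequality) A *variation* is $w=(\xi_0,\eta,\alpha)$, where $\xi_0$ is tangent to $N$ at $\bar x(0)$, $\eta\in L^\infty$ and $\alpha_j\ge0$. It determines $\xi$ by
$$\dot\xi=\nabla_xf\,\xi+\nabla_uf\,\eta+\sum_j\alpha_j\Delta_j,\qquad\xi(0)=\xi_0 .$$
With $\zeta=(\xi,\eta)$ and gradients taken in $(x,u)$, define the sublinear functional
$$V(w)=\int_0^T\Big(\sum_i|\nabla h_i'\zeta|+\sum_{j\text{ active at }t}(\nabla g_j'\zeta)^-\Big)dt .$$

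Give $Z=\mathbb R^{1+q}\times\prod_lC(\Gamma_l^0)$ the maximum norm. Let $Lw\in Z$ have as components the numbers $\nabla\ell_i'(\xi(0),\xi(T))$ and the functions $\gamma\mapsto\nabla_x\psi_l(y_\gamma)'\xi(t_\gamma)$. Call the components with $q_1<i\le q$ the *equality components*. Let $\mathcal K\subset Z$ be the cone on which the equality components vanish and all others are nonnegative.

We claim that some $z^*$ of norm one, nonnegative on $\mathcal K$, satisfies
$$\langle z^*,Lw\rangle\le KV(w)\quad\text{for every variation }w. \tag{4}$$
Steps 3 to 5 prove this by contradiction.

STEP 3: (A family of improving variations) Suppose that the claim is false, and consider the convex set
$$Q=\{Lw-z:V(w)\le1,\ z\in\mathcal K\}.$$
By homogeneity, $\sup_Qz^*>K\|z^*\|$ for every $z^*\ne0$. In particular, the projection of $Q$ on the equality components contains a simplex with the origin in its interior. Since elements of $\mathcal K$ may be subtracted, $Q$ has nonempty interior. By separation, $Q$ contains the closed ball of radius $K$.

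Let $\Theta=[-K,K]^{q-q_1}$. For each vertex $\theta$ of this cube there is thus a variation $w_\theta$ such that
$$V(w_\theta)\le1,\quad\text{the equality components of }Lw_\theta\text{ equal }\theta,\quad\text{all others are}\ \ge K. \tag{5}$$
Multilinear interpolation extends $w_\theta$ continuously to all $\theta\in\Theta$ and preserves (5). Denote the corresponding functions and numbers by $\xi_\theta,\eta_\theta,\alpha_j(\theta)$.

STEP 4: (The hidden constraints are satisfied) Let
$$\mathcal B=\{e\in C([0,T];\mathbb R^n):|e(t)|\le R\exp(2M_1t)\}.$$
For $(\theta,e)\in\Theta\times\mathcal B$ and small $\varepsilon>0$, put
$$x=\bar x+\varepsilon(\xi_\theta+e).$$
All estimates below are uniform in $(\theta,e)$. Note that $M\|e\|_\infty\le K-1$.

By (5), $\nabla_x\psi_l(y_\gamma)'\xi_\theta(t_\gamma)\ge K-\frac12$ on a relatively open neighborhood of $\Gamma_l^0$ in $\Gamma_l$. For $\gamma=(t,a,u)$ in this neighborhood,
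$$\psi_l(a,x(t))\ge\psi_l(y_\gamma)+\varepsilon/2+o(\varepsilon)>0 .$$
The rest of $\Gamma_l$ is compact and has no contact points. There $\psi_l(a,\cdot)\ge0$ on a ball of fixed radius about $\bar x(t)$. Hence, for small $\varepsilon$,
$$(a(t),x(t))\in D_{s(t)}\quad\text{a.e.} \tag{6}$$

STEP 5: (An admissible process with a better value) Divide $[0,T]$ into equal intervals. In each of them, mark consecutive subintervals of relative lengths $\varepsilon\alpha_j(\theta)$, and let $F_j$ be the union of the $j$-th ones. For fixed $\varepsilon$, choose the mesh so fine that
$$\sup_{t,\theta}\Big|\int_0^t(1_{F_j}-\varepsilon\alpha_j(\theta))\Delta_j\,d\tau\Big|\le\varepsilon^2 . \tag{7}$$
This is possible because $\Delta_j$ can be approximated in $L^1$ by continuous functions. In view of (6), we may define
$$u(t)=\begin{cases}\pi_j(t,x(t)),&t\in E_j\cap F_j,\\ \Pi_{s(t)}\big((a(t),x(t)),\bar u(t)+\varepsilon\eta_\theta(t)\big),&\text{otherwise.}\end{cases}$$
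Then $u(t)\in U(a(t),x(t))$ almost everywhere.

Let $v_\theta$ be the integrand of $V(w_\theta)$. Outside the sets $E_j\cap F_j$, Theorem 1(ii) and Taylor's formula give
$$|u-\bar u-\varepsilon\eta_\theta|\le\kappa\varepsilon\,(v_\theta+M|e|+r_\varepsilon). \tag{8}$$
Here the functions $r_\varepsilon$ are uniformly bounded, independent of $(\theta,e)$, and tend to zero almost everywhere. They account for the Taylor remainders and for the inactive inequalities. Indeed, an inactive $g_j$ can be violated only by $O(\varepsilon)$, and only at times when its reference value is positive and $O(\varepsilon)$.

Define $(\theta^+,e^+)$ by
$$\bar x(t)+\varepsilon(\xi_\theta(t)+e^+(t))=\operatorname{Pr}(\bar x(0)+\varepsilon\xi_\theta(0))+\int_0^tf(a,x,u)\,d\tau,$$
$$\theta^+=\theta-\varepsilon^{-1}\big(\ell_i(x(0),x(T))\big)_{i>q_1}.$$

Since $\xi_\theta(0)$ is tangent to $N$, the projection moves its argument by $o(\varepsilon)$. On $E_j\cap F_j$, which has measure $O(\varepsilon)$, we have
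$$f(a,x,u)-f(\bar y,\bar u)=\Delta_j+o(1).$$
Elsewhere $u-\bar u=O(\varepsilon)$, and $f$ can be linearized. Using (7), (8) and $V(w_\theta)\le1$, we obtain
$$|e^+(t)|\le M_1\int_0^t|e|\,d\tau+\kappa M+o(1)\le\frac R2\exp(2M_1t)+\kappa M+o(1).$$
Thus $e^+\in\mathcal B$ for small $\varepsilon$. Moreover,
$$\big|\varepsilon^{-1}\ell_i(x(0),x(T))-(Lw_\theta)_i\big|\le K-1+o(1), \tag{9}$$
so $\theta^+\in\Theta$ by (5).

For fixed $\varepsilon$, the control $u$ is bounded and depends continuously in measure on $(\theta,e)$. Hence $(\theta,e)\mapsto(\theta^+,e^+)$ is continuous. The functions $e^+$ are equi-Lipschitz. Schauder's theorem gives a fixed point.

At the fixed point, $\dot x=f(a,x,u)$, $x(0)\in N$, and the endpoint equations hold. The vector $x-\operatorname{Pr}(x)$ is normal to $N$ at $\operatorname{Pr}(x)$, while $\dot x$ is tangent there by (H2). Therefore
$$\tfrac{d}{dt}\operatorname{dist}(x,N)^2=2(x-\operatorname{Pr}(x))'\dot x=0 .$$
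So $x$ stays in $N$, and $(x,u)$ satisfies the original dynamics and mixed constraints. By (5) and (9), $\ell_i(x(0),x(T))>0$ for $0\le i\le q_1$. Since $\|x-\bar x\|_\infty+\|u-\bar u\|_1=O(\varepsilon)$, this contradicts optimality. The claim (4) is proved.

STEP 6: (Multipliers) Write $z^*=(\lambda,\nu)$. This pair satisfies (i). Let $\mathcal M$ be the set of $\mu\in L^\infty$ that are complementary almost everywhere and have $|\mu(t)|_\infty\le K$. It is convex and weak* compact, and
$$KV(w)=\max_{\mu\in\mathcal M}\Big(-\int_0^T\mu'\nabla c\,\zeta\,dt\Big).$$
By (4) and the minimax theorem, some $\mu\in\mathcal M$ satisfies
$$\langle z^*,Lw\rangle+\int_0^T\mu'\nabla c\,\zeta\,dt\le0\quad\text{for every variation }w. \tag{10}$$

The constant $K$ does not depend on the switching laws. The triples $(\lambda,\nu,\mu)$ satisfying (i) and $\mu\in\mathcal M$ form a weak* compact set, and (10) is a closed condition. By the finite intersection property, one triple satisfies (10) for all finite families of switching laws.

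Define $p$ by (iii) and the terminal condition in (iv). Integration by parts turns (10) into
$$\big(p(0-)+\nabla_{x_0}(\lambda'\ell)\big)'\xi_0+\int_0^T\nabla_uH'\eta\,dt+\sum_j\alpha_j\int_0^Tp'\Delta_j\,dt\le0 .$$
Since $\xi_0$ and $\eta$ range over linear spaces, (ii) and (iv) follow.

The set $E\subset T_{\beta,i}$ in a switching law is arbitrary. So, for almost every $t\in T_{\beta,i}$,
$$p(t)'f\big(\bar y(t),\Pi_\beta(\bar y(t),\hat u)\big)\le p(t)'f(\bar y(t),\bar u(t)).$$
There are countably many triples $(\beta,i,\hat u)$, so one null set serves for all of them. Given an available $u$, choose $\beta$ and $i$ as in Step 1 and let $\hat u\to u$. Then $\Pi_\beta(\bar y(t),\hat u)\to\Pi_\beta(\bar y(t),u)=u$, which gives (v). □

If there are no contact points, then $\lambda\ne0$ and $p$ is Lipschitz. In general, Theorem 1(iii) expresses the directions of the measure $\omega$ through the original constraints.

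**Example 2** Maximize $x_2(T)-x_1(0)$ subject to
$$\dot x_1=u_1,\quad\dot x_2=u_2^2,\quad -x_1\le u_1\le x_1,\quad -1\le u_2\le1,\quad x_2(0)=0.$$
Along the zero process no admissible control is regular, and the hidden constraint is $x_1\ge0$. This process satisfies (i)–(iv) with $\lambda_0>0$ and an atom at $t=0$.

Condition (v) excludes it. Indeed, $p_2\equiv\lambda_0$, so (v) forces $\lambda_0=0$. Then $p_1$ is nonincreasing with $p_1(0-)=p_1(T)=0$. Hence $\nu=0$ and $\lambda=0$, contrary to (i).

**Example 3** Condition (v) does not extend to all components. Maximize $-x(T)$ subject to
$$\dot x=-u,\quad x(0)=0,\quad u(u-1)=0,\quad x+1-u\ge0 .$$
RCPLD holds at every feasible pair. The value $u=1$ requires $x\ge0$, while $x\le0$ always, and $\dot x=0$ almost everywhere on $\{x=0\}$. So only the zero process is admissible. It has no hidden constraints, and (i)–(iv) give $p\equiv-\lambda_0<0$. The inequality in (v) fails at $u=1\in U(0)$.

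**Remark 3** As with any state constraint, Theorem 4 is uninformative if the gradients $\nabla_x\psi_l$ at the contact points over one instant are positively dependent. This happens when the hidden constraints contain an equation for the state.

The manifold $N$ is meant for this case. One restricts the state to the solution manifold of the hidden equations, appends the tangency equations to $h$, and eliminates again, as in the geometric reduction of differential-algebraic equations [25]. The dimension drops at each round. Theorem 4 requires RCPLD only for the final system. We do not claim that the procedure can always be completed for nonlinear data.

It can be completed when $f$ and $c$ are affine and independent of $a$. Starting from $N_0=\mathbb R^n$, let $N_{i+1}$ be the affine hull of the polyhedron
$$S_i=\{x\in N_i: f(x,u)\text{ is parallel to }N_i\text{ for some }u\in U(x)\}.$$
Every admissible trajectory lies in every $S_i$. After at most $n$ rounds, $N_{i+1}=N_i=:N$, and $S_i$ has an interior point $x^\circ$ relative to $N$. A hidden constraint with a contact point is affine, nonnegative on $S_i$ and nonconstant on $N$. Hence $\nabla_x\psi_l'(x^\circ-\bar x(t_\gamma))>0$ at every contact point $\gamma$, and the gradients are positively independent.

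## References

1. Andreani, R., Haeser, G., Schuverdt, M.L., Silva, P.J.S.: A relaxed constant positive linear dependence constraint qualification and applications. Math. Program. **135**, 255–273 (2012)
2. Andreani, R., Martínez, J.M., Schuverdt, M.L.: On the relation between constant positive linear dependence condition and quasinormality constraint qualification. J. Optim. Theory Appl. **125**, 473–485 (2005)
3. Andreani, R., de Oliveira, V.A., Pereira, J.T., Silva, G.N.: A weak maximum principle for optimal control problems with mixed constraints under a constant rank condition. IMA J. Math. Control Inform. **37**, 1021–1047 (2020)
4. Becerril, J., Cortez, K.: Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834 (2026)
5. Becerril, J., Hermosilla, C.: Optimality conditions for linear-convex optimal control problems with mixed constraints. J. Optim. Theory Appl. **194**, 795–820 (2022)
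6. Bednarczuk, E.M., Minchenko, L.I., Rutkowski, K.E.: On Lipschitz-like continuity of a class of set-valued mappings. Optimization **69**, 2535–2549 (2020)
7. Bellman, R.: Bottleneck problems and dynamic programming. Proc. Nat. Acad. Sci. U.S.A. **39**, 947–951 (1953)
8. Boccia, A., de Pinho, M.R., Vinter, R.B.: Optimal control problems with mixed and pure state constraints. SIAM J. Control Optim. **54**, 3061–3083 (2016)
9. Castaing, C., Valadier, M.: Convex Analysis and Measurable Multifunctions. Springer, Berlin (1977)
10. Clarke, F.H., de Pinho, M.R.: Optimal control problems with mixed constraints. SIAM J. Control Optim. **48**, 4500–4524 (2010)
11. Dmitruk, A.V.: On the development of Pontryagin's maximum principle in the works of A.Ya. Dubovitskii and A.A. Milyutin. Control Cybernet. **38**, 923–957 (2009)
12. Dmitruk, A.V., Osmolovskii, N.P.: Local minimum principle for an optimal control problem with a nonregular mixed constraint. arXiv:2202.01707 (2022)
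13. Halkin, H.: Implicit functions and optimization problems without continuous differentiability of the data. SIAM J. Control **12**, 229–236 (1974)
14. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
15. Ioffe, A.D., Tihomirov, V.M.: Theory of Extremal Problems. North-Holland, Amsterdam (1979)
16. Janin, R.: Directional derivative of the marginal function in nonlinear programming. Math. Programming Stud. **21**, 110–126 (1984)
17. Li, A., Ye, J.J.: Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints. Set-Valued Var. Anal. **24**, 449–470 (2016)
18. Lu, S.: Implications of the constant rank constraint qualification. Math. Program. **126**, 365–392 (2011)
19. Mehlitz, P., Minchenko, L.I.: R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization. Set-Valued Var. Anal. **30**, 179–205 (2022)
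20. Minchenko, L., Stakhovski, S.: Parametric nonlinear programming problems under the relaxed constant rank condition. SIAM J. Optim. **21**, 314–332 (2011)
21. do Monte, M.R.C., de Oliveira, V.A.: A constant rank constraint qualification in continuous-time nonlinear programming. Set-Valued Var. Anal. **29**, 61–81 (2021)
22. Moreira, R.B., do Monte, M.R.C., de Oliveira, V.A.: A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions. arXiv:2605.29898 (2026)
23. Moreira, R.B., de Oliveira, V.A.: A new constraint qualification for mixed constrained optimal control. arXiv:2605.16021 (2026)
24. Qi, L., Wei, Z.: On the constant positive linear dependence condition and its application to SQP methods. SIAM J. Optim. **10**, 963–981 (2000)
25. Rabier, P.J., Rheinboldt, W.C.: A geometric treatment of implicit differential-algebraic equations. J. Differential Equations **109**, 110–146 (1994)
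26. Sion, M.: On general minimax theorems. Pacific J. Math. **8**, 171–176 (1958)
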